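\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Global Optimality of Rest-to-Rest Riemannian Quintics in Tension, and Its Failure at Higher Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines all global minimizers of the rest-to-rest problem for Riemannian quintics in tension. On every complete Riemannian manifold, for all nonnegative tensions and every horizon, they are the minimizing geodesics traversed with one explicit time law. Quintics are the last order with this property: in every higher order there are positive tensions for which a curve in the hyperbolic plane beats all reparametrized geodesics. For a covariant linear actuator with real poles, every rest-to-rest motion can be moved onto a geodesic without increasing the command at any instant, and real poles are necessary for this to hold on all manifolds and horizons. For rest-to-rest motions of a rigid body with first-order actuator dynamics, the geodesic maneuver minimizes the command energy if the inertia is spherical, and does so up to an explicit factor for any inertia.
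\end{abstract}

\section{Introduction}

Motion planning for a mechanical system is often posed as a variational problem on its configuration manifold $M$. Penalizing the covariant acceleration leads to Riemannian cubics \cite{NHP}, penalizing higher derivatives leads to Riemannian polynomials \cite{CSC}, and lower-order terms put these curves in tension \cite{SCC}. Camarinha and Goodman \cite{CG} recently obtained the functional
\begin{equation}\label{eq:quintic}
\int_0^T\left(\varepsilon_1^2\|\dot q\|^2+\varepsilon_2^2\|\nabla_{\dot q}\dot q\|^2+\|\nabla_{\dot q}^2\dot q\|^2\right)dt
\end{equation}
by restricting the energy of a generalized Sasaki metric on $T^{(2)}M$ to $2$-jets (see \cite{CG2} for higher-order bundles). They proposed its critical points, the \emph{quintics in tension}, as nominal trajectories for a rigid body with actuator lag, and left open the exact minimum-command problem.

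A planner needs a minimizer, however, and the available theory mainly supplies necessary conditions and existence theorems \cite{GGP,Schrader}. The gap is already present for the basic task of moving from rest to rest. For cubics there is a short answer: the speed changes no faster than the norm of the acceleration, so the best path is a shortest geodesic (see, e.g., \cite{CH}). For the jerk without tension, suitably timed geodesics are known to satisfy the necessary conditions \cite{ZKC}, a fact also used in models of human reaching \cite{BFL}. We know of no proof of their global optimality on a general manifold. The argument for cubics does not extend, since the second derivative of the speed is not bounded by the jerk.

In this work, we solve the rest-to-rest problem for \eqref{eq:quintic} on every complete manifold, for all $\varepsilon_1,\varepsilon_2\ge0$ and $T>0$, with the end accelerations either zero or free. The minimizers are exactly the minimizing geodesics, run with an explicit time law that does not depend on $M$ (Theorem~\ref{thm:main}). It follows that, off the cut locus, boundary data near rest have a unique global minimizer. The proof reduces the problem to a sharp Sobolev inequality. When $\varepsilon_2^2\ge2\varepsilon_1$, this inequality follows from the positivity of a Green function, as in the scalar case without tension \cite{HNOR}. When $\varepsilon_2^2<2\varepsilon_1$, the Green function changes sign on long intervals (cf.\ \cite{Sweers}), and a different argument is needed. The result is particular to low order: as soon as a third covariant derivative of the velocity is penalized, there are positive tensions for which it is false (Theorem~\ref{thm:fail}).

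We then turn to actuators, again for rest-to-rest motions. For covariant linear actuators of any order, real poles are exactly the condition under which geodesics are optimal instant by instant, on all manifolds and horizons (Theorem~\ref{thm:pointwise}). For first-order actuators, geodesics also remain fastest under magnitude and rate limits. Finally, we treat the body-fixed actuator of \cite{CG}. With the command measured in the norm dual to the kinetic energy, we solve the minimum-command problem exactly for a spherical body, and up to an explicit factor for any other (Theorem~\ref{thm:body}).

\section{Rest-to-Rest Minimizers}

\subsection{The Geometry of the Development}

Let $M$ be a complete connected Riemannian manifold with Levi--Civita connection $\nabla$. Fix $T>0$, an integer $m\ge1$, and a polynomial $P(x)=\sum_{j=0}^m a_jx^j$ with $a_m=1$ and $P\ge0$ on $[0,\infty)$. We study
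\[
\mathcal J[q]=\int_0^T\sum_{j=0}^m a_j\|\nabla_{\dot q}^j\dot q\|^2\,dt
\]
on curves of class $H^{m+1}$ from $x_0$ to $x_1$, and write $d=d(x_0,x_1)$. The functional \eqref{eq:quintic} is the case $m=2$, $a_0=\varepsilon_1^2$, $a_1=\varepsilon_2^2$.

A curve is \emph{rest-to-rest}, or \emph{clamped}, if $\nabla^j_{\dot q}\dot q$ vanishes at both ends for all $j<m$. For \eqref{eq:quintic} we also consider \emph{natural} conditions, in which only $\dot q$ must vanish at the ends. Accordingly, let $\HH$ be $H_0^m(0,T)$ or $H^2\cap H^1_0(0,T)$. The form
\[
Q(w)=\int_0^T\sum_{j=0}^m a_j|w^{(j)}|^2\,dt
\]
is equivalent to the squared norm of $\HH$. We apply it to vector-valued functions componentwise. Define the Green operator $G:L^2\to\HH$ by $Q(Gf,w)=\int fw$ for all $w\in\HH$, and put
\[
\phi:=G1,\qquad \Lambda:=\int_0^T\phi\,dt=Q(\phi)>0.
\]
With $D=d/dt$, the function $\phi$ solves $P(-D^2)\phi=1$ and satisfies $\phi(T-t)=\phi(t)$. In the natural case, $\phi=\phi''=0$ at the ends.

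The \emph{development} of $q$ is the function $v:[0,T]\to T_{x_0}M$ obtained by parallel transport of $\dot q(t)$ back along $q$. Since $M$ is complete, every continuous $v$ is the development of exactly one curve starting at $x_0$ \cite{KN}. Parallel transport takes $\nabla^j_{\dot q}\dot q$ to $v^{(j)}$, so that
\begin{equation}\label{eq:dev}
\mathcal J[q]=Q(v),\qquad d\le\int_0^T|v|\,dt.
\end{equation}
If $v=w\xi$ for a scalar function $w$ and a fixed vector $\xi$, then $q(t)=\exp_{x_0}(\xi\int_0^tw)$, and we call $q$ a \emph{geodesic motion}. Because $(\int w)^2=Q(\phi,w)^2\le\Lambda Q(w)$, the least cost of a geodesic motion from $x_0$ to $x_1$ is $d^2/\Lambda$. It is attained by
\begin{equation}\label{eq:law}
q(t)=\gamma\left(\frac1\Lambda\int_0^t\phi(s)\,ds\right),
\end{equation}
where $\gamma:[0,1]\to M$ is any minimizing geodesic from $x_0$ to $x_1$. We say that the \emph{geodesic law} holds on $M$ if, for all endpoints, no admissible curve costs less than $d^2/\Lambda$.

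\begin{lemma}\label{lem:reduce}
Suppose that $\phi>0$ on $(0,T)$ and that
\begin{equation}\label{eq:hardy}
\int_0^T\frac{w^2}{\phi}\,dt\le Q(w)\qquad\text{for all }w\in\HH,
\end{equation}
with equality only for multiples of $\phi$. Then the geodesic law holds on $M$, and the minimizers are exactly the curves \eqref{eq:law}.
\end{lemma}

\begin{proof}
By \eqref{eq:dev}, the Cauchy--Schwarz inequality and \eqref{eq:hardy},
\begin{equation}\label{eq:chain}
d^2\le\left(\int_0^T|v|\,dt\right)^2\le\Lambda\int_0^T\frac{|v|^2}{\phi}\,dt\le\Lambda\,\mathcal J[q].
\end{equation}
Equality forces $v=\phi\xi$ with $\Lambda|\xi|=d$, which is \eqref{eq:law}.
\end{proof}

The next lemma rests on the classical sign property of Green functions of operators that factor over $\R$ (cf.\ \cite{KS}). It covers cubics in tension, as well as polynomials of all orders without tension.

\begin{lemma}\label{lem:real}
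If $P(x)=\prod_j(x+\nu_j^2)$ with all $\nu_j$ real, then the hypotheses of Lemma~\ref{lem:reduce} hold.
\end{lemma}

\begin{proof}
Consider first the clamped case. Let $f$ be continuous and positive on $[0,T]$, and let $u=Gf$. If $u$ had $2m+1$ zeros in $[0,T]$, counted with multiplicity, then Rolle's theorem, applied to each factor $D\pm\nu_j$ of $P(-D^2)$, would give a zero of $f$. Thus $u$ has no interior zero, and its zeros at the ends have order exactly $m$. Since $\int uf>0$, we get $u>0$ on $(0,T)$. The symmetric kernel $G(s,t)$ is therefore nonnegative. It is analytic and not identically zero on $\{s<t\}$, hence positive almost everywhere.

In the natural case, $G$ is the product of the two Dirichlet Green operators of $\nu_j^2-D^2$. Its kernel is again positive, and $\phi$ has simple zeros at the ends.

In both cases Hardy's inequality gives $f:=w/\phi\in L^2$ for $w\in\HH$, and
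\[
\int\phi f^2-\int fGf=\frac12\iint G(s,t)\,(f(s)-f(t))^2\,ds\,dt\ge0.
\]
Consequently,
\[
\left(\int\frac{w^2}{\phi}\right)^2=Q(Gf,w)^2\le Q(w)\int fGf\le Q(w)\int\frac{w^2}{\phi},
\]
and equality in \eqref{eq:hardy} forces $f$ to be constant.
\end{proof}

\begin{remark}\label{rem:connection}
The reduction uses only that $\nabla$ is metric and has the Riemannian geodesics. All positive results below therefore hold for any connection with these two properties.
\end{remark}

\subsection{Quintics in Tension}

Let $m=2$ and $a_0,a_1\ge0$. Lemma~\ref{lem:real} applies when $a_1^2\ge4a_0$. In the remaining range, we will show that \eqref{eq:hardy} follows from the positivity of a Schr\"odinger operator with potential
\[
U:=2\left(\frac{\phi'}{\phi}\right)^2-3\,\frac{\phi''}{\phi}+a_1.
\]
This potential can be negative, because $\phi$ may oscillate. We first bound its negative part $U_-=\max(-U,0)$.

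\begin{lemma}\label{lem:profile}
Let $a_1\ge0$ and $a_1^2<4a_0$. Then $\phi>0$ on $(0,T)$, its zeros at the ends have order exactly two in the clamped case and one in the natural case, and
\[
\int_0^{T/2}t\,U_-(t)\,dt\le0.95.
\]
\end{lemma}

\begin{proof}
The characteristic roots of $P(-D^2)$ are $\pm\alpha\pm i\beta$, with $\alpha,\beta>0$ and $a_1=2(\alpha^2-\beta^2)$. The statement is invariant under a rescaling of time, so we take $\alpha=1$, $0<\beta\le1$ and $a_0=(1+\beta^2)^2$. Put $\ell=T/2$, $\Phi=a_0\phi$, and
\[
S(t)=\sinh(T-t)\sin\beta t,\qquad h(t)=\frac{\sin\beta t}{\sinh t}.
\]

\emph{Step 1: formulas.} In the clamped case, let
\begin{align*}
k(t)&=\cosh(T-t)\sin\beta t+\beta\sinh(T-t)\cos\beta t,\\
\Delta&=\beta\sinh T+\sin\beta T>0.
\end{align*}
Since $k'=-(1+\beta^2)S$, one checks directly that
\begin{equation}\label{eq:clamped}
\begin{split}
\Phi(t)&=1-\frac{k(t)+k(T-t)}{\Delta},\\
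\Phi'(t)&=\frac{1+\beta^2}{\Delta}\big(S(t)-S(T-t)\big).
\end{split}
\end{equation}
In particular, $\Phi''(0)=(1+\beta^2)(\beta\sinh T-\sin\beta T)/\Delta>0$. In the natural case, with $\lambda=1+i\beta$,
\begin{equation}\label{eq:natural}
\begin{split}
\Phi(t)&=1+\frac1{2\beta}\operatorname{Im}\left(\bar\lambda^2\,\frac{\cosh\lambda(\ell-t)}{\cosh\lambda\ell}\right),\\
\Phi''(t)&=-\frac{a_0}{2\beta}\,\frac{S(t)+S(T-t)}{\cosh T+\cos\beta T}.
\end{split}
\end{equation}
Note that $S(t)\pm S(T-t)$ has the sign of $h(t)\pm h(T-t)$.

\emph{Step 2: the initial interval.} Put $t_*=\ell$ if $\beta T\le2\pi$, and $t_*=5/(2\beta)$ otherwise. We claim that
\begin{equation}\label{eq:h}
h(t)>|h(T-t)|\qquad\text{for }0<t<t_*.
\end{equation}
The function $h$ is strictly decreasing on $(0,\pi/\beta]$, because $\beta\cot\beta t<1/t<\coth t$ on $(0,\pi/\beta)$. This proves \eqref{eq:h} when $T-t\le\pi/\beta$. If $\beta T\le2\pi$ and $T-t>\pi/\beta$, then $t':=2\pi/\beta-(T-t)$ lies in $[t,\pi/\beta)$, and $h(t)\ge h(t')>|h(T-t)|$. If $\beta T>2\pi$, then
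\[
h(t)>\frac{\sin(5/2)}{\sinh(5/(2\beta))}>\frac1{\sinh(\pi/\beta)}\ge|h(T-t)|,
\]
since $\sinh x/\sinh y\le e^{x-y}$ for $0<x\le y$, and since $e^{5/2-\pi}<0.53<\sin(5/2)$.

In the natural case, \eqref{eq:h} shows that $\Phi$ is strictly concave on $[0,t_*]$. If $t_*=\ell$, then $\Phi$ is concave on $[0,T]$ by symmetry, so $\Phi(t_*)>0$. Otherwise, $\Phi(t_*)>0$ is proved in Step 3. It follows that $\Phi'(0)>0$, and that $\Phi>0$ and $U\ge0$ on $(0,t_*]$.

In the clamped case, \eqref{eq:h} shows that the first positive zero $t_1$ of $\psi:=\Phi'$ lies in $[t_*,\ell]$. We have $P(-D^2)\psi=0$ and $\psi(\ell)=\psi''(\ell)=0$. The function $W=\psi\psi'''-\psi'\psi''$ therefore satisfies
\[
W(\ell)=0,\qquad W'=-\big((\psi'')^2-a_1\psi\psi''+a_0\psi^2\big)\le0.
\]
So $W\ge0$ on $[0,\ell]$, and $\psi''/\psi$ is nondecreasing on $(0,t_1)$.

Suppose that $\psi'(t)>0$ at some $t\in(0,t_1)$. Then $\psi''(t)\le0$, for otherwise $\psi$ would be convex and increasing on $[t,t_1)$, contrary to $\psi(t_1)=0$. Hence $\psi''\le0$ on $(0,t]$, and on this interval
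\[
(\psi^2-2\Phi\psi')'=-2\Phi\psi''\ge0.
\]
This gives $2\Phi\Phi''\le(\Phi')^2$ at $t$. The same inequality is trivial where $\psi'\le0$. Thus $\Phi>0$ and $U\ge0$ on $(0,t_*]$ in this case too. If $\beta T\le2\pi$, the proof is complete.

\emph{Step 3: the interior.} Let $\beta T>2\pi$ and put $r(s)=1.02\,e^{-s}/\beta$. We have $T>2\pi$ and $\beta\sinh T\ge\sinh\beta T>267$. For $s\in[t_*,T-t_*]$ we also have $T-s\ge5/2$, and so
\[
\frac{\cosh(T-s)}{\Delta}\le r(s),\qquad
\frac{\sinh(T-s)}{\beta(\cosh T-1)}\le r(s).
\]
Now let $t\in[t_*,\ell]$. Then also
\[
\frac{|\cosh\lambda(\ell-t)|}{\beta\,|\cosh\lambda\ell|}\le\frac{\cosh(\ell-t)}{\beta\sinh\ell}\le r(t)+r(T-t).
\]
We use that $\beta^{-n}e^{-\sigma/\beta}\le e^{-\sigma}$ whenever $\sigma\ge n$. From \eqref{eq:clamped} and \eqref{eq:natural}, in both cases,
\begin{align*}
|\Phi(t)-1|&\le\sqrt2\,\big(r(t)+r(T-t)\big)\\
&\le1.02\sqrt2\,(e^{-5/2}+e^{-\pi})<0.19.
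\end{align*}
Thus $\Phi\ge0.81$ on $[t_*,\ell]$.

Let $\omega(\sigma)=(-\sin\sigma)_++(\cos\sigma)_+$ and $\rho(s)=2r(s)\omega(\beta s)$. We have
\[
S'(s)\le\cosh(T-s)\,\omega(\beta s),\quad -S(s)\le\sinh(T-s)\,\omega(\beta s).
\]
Hence $\Phi''(t)\le\rho(t)+\rho(T-t)$ in both cases. Since $t\le T-t$, and since $\omega$ vanishes on $[5/2,\pi]$,
\[
\int_{t_*}^{\ell}t\,(\Phi'')_+\,dt\le\int_{t_*}^\infty s\rho(s)\,ds\le2.04\int_\pi^\infty\sigma e^{-\sigma}\omega(\sigma)\,d\sigma.
\]
Integrating over each arch of the sine and the cosine, the last integral equals
\[
\frac12\sum_{j\ge2}\left(1+\frac{j\pi}2\right)e^{-j\pi/2}=0.1242\ldots<\frac18.
\]
Finally, $U_-\le3(\Phi'')_+/\Phi$, so that $\int_0^\ell tU_-\,dt\le3\cdot0.255/0.81<0.95$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be a complete connected Riemannian manifold, $T>0$ and $\varepsilon_1,\varepsilon_2\ge0$. Consider the curves from $x_0$ to $x_1$ with zero end velocities, and with end accelerations either both zero or both free. The minimum of \eqref{eq:quintic} over these curves is $d^2/\Lambda$, and the minimizers are exactly the curves \eqref{eq:law}. Here
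\[
\phi''''-\varepsilon_2^2\phi''+\varepsilon_1^2\phi=1,
\]
with $\phi=\phi'=0$, respectively $\phi=\phi''=0$, at both ends.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:reduce} and \ref{lem:real}, it suffices to prove \eqref{eq:hardy}, with its equality case, in the setting of Lemma~\ref{lem:profile}. We use a fourth-order form of the ground-state substitution.

Let $w\in\HH$ be smooth on $[0,T]$. Then $f=w/\phi$ is smooth on $[0,T]$, and $z:=\phi f'$ vanishes at both ends. Expanding the derivatives gives the pointwise identities
\begin{align*}
(w')^2-\phi'(\phi f^2)'&=z^2,\\
(w'')^2-\phi''(\phi f^2)''&=(z')^2+(U-a_1)z^2+\big(\phi\phi'(f')^2\big)'.
\end{align*}
Since $\phi f^2\in\HH$, we have $Q(\phi,\phi f^2)=\int\phi f^2=\int w^2/\phi$. Therefore
\[
Q(w)-\int_0^T\frac{w^2}{\phi}\,dt=\int_0^T\big((z')^2+Uz^2\big)\,dt.
\]
We conclude as in Bargmann's bound \cite{Bargmann}. On $[0,T/2]$ we have $z(t)^2\le t\int_0^{T/2}(z')^2$, so Lemma~\ref{lem:profile} gives
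\[
\int_0^{T/2}U_-z^2\,dt\le0.95\int_0^{T/2}(z')^2\,dt.
\]
The other half of the interval is symmetric. Using also $\int z^2\le T^2\int(z')^2$, we obtain
\[
Q(w)\ge\int_0^T\frac{w^2}{\phi}\,dt+\frac1{20T^2}\int_0^T\left(w'-\frac{\phi'}{\phi}\,w\right)^2dt.
\]
By density and Fatou's lemma, this holds for all $w\in\HH$. The last term vanishes only for multiples of $\phi$.
\end{proof}

For example, in the clamped case without tension, the minimum is $720\,d^2/T^5$ and the time law is $10s^3-15s^4+6s^5$ with $s=t/T$. On $\SO(3)$ with a rigid body metric, the theorem says that the optimal path is a shortest torque-free motion, whatever the tensions. Only the timing depends on them.

The solution is also nondegenerate, which gives information about nearby boundary data.

\begin{corollary}
Fix $T>0$ and $\varepsilon_1,\varepsilon_2\ge0$, and suppose that $x_1$ is not in the cut locus of $x_0$. Then every pair of $2$-jets sufficiently close to the rest states at $x_0$ and $x_1$ is joined by exactly one global minimizer of \eqref{eq:quintic}, and this minimizer depends smoothly on the pair.
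\end{corollary}

\begin{proof}
Using an orthonormal frame near $x_0$, parametrize curves by their initial point $x$ and their development $v\in H^2$. Let $\Psi(x,v)$ be the pair of end jets, and let $v_*$ be the development of the unique rest-to-rest minimizer. The map $\Psi$ is smooth for the $C^1$ norm of $v$, so its second derivative is compact on $H^2$. It is a submersion at $(x_0,v_*)$. Indeed, $x$ and the end values of $v,v'$ can be varied freely, and the variations $\phi\xi$ move the terminal point by $\Lambda\,d\exp_{x_0}(\xi)$, where $d\exp_{x_0}$ is invertible by assumption.

The form $Q_0(v)=Q(v)-\int|v|^2/\phi$ on $H_0^2$ is continuous and nonnegative, and its kernel is $\{\phi\xi\}$. By \eqref{eq:chain}, $Q(v)-Q(v_*)\ge Q_0(v-v_*)$ for rest-to-rest curves from $x_0$ to $x_1$. The constrained Hessian thus dominates $2Q_0$. No nonzero $\phi\xi$ lies in $\ker d\Psi$, so this Hessian is positive definite. As a compact perturbation of $2Q$, it is coercive. By the implicit function theorem, nearby data have exactly one constrained critical point near $(x_0,v_*)$, and it depends smoothly on the data.

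Global minimizers exist by weak compactness in $H^2$. As the data tend to the rest states, their costs have upper limit at most $Q(v_*)$. Every weak limit of them is therefore $v_*$, and convergence of the costs makes the convergence strong. For nearby data they must coincide with the critical point just found.
\end{proof}

\subsection{Passage to Higher Order}

We return to general $m$, with clamped conditions. The only information on $M$ used so far is that length bounds distance. In negative curvature, this bound is asymptotically sharp for every development that does not vanish in the interior.

\begin{lemma}\label{lem:hyp}
Let $v:[0,T]\to\R^2$ be smooth and nonzero on $(0,T)$, and let $q_N$ be a curve in the hyperbolic plane with development $Nv$. Then
\[
\lim_{N\to\infty}\frac1N\,d(q_N(0),q_N(T))=\int_0^T|v|\,dt.
\]
\end{lemma}

\begin{proof}
Fix a small $\delta>0$ and let $I=[\delta,T-\delta]$. On $I$, the unit tangent $n$ of $q_N$ satisfies $\|\nabla_{\dot q}n\|\le c$ with $c$ independent of $N$. Let $b$ be the Busemann function with $\operatorname{grad}b=n$ at time $\delta$, so that $\operatorname{Hess}b=g-db\otimes db$. Then $\chi=\langle n,\operatorname{grad}b\rangle$ satisfies
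\[
\chi(\delta)=1,\qquad\dot\chi\ge N|v|(1-\chi^2)-c.
\]
For large $N$, this forces $\chi\ge1-\delta$ on $I$. Since $b$ is $1$-Lipschitz, the distance between the endpoints is at least $N(1-\delta)\int_I|v|-N\int_{[0,T]\setminus I}|v|$. Let $\delta\to0$ and use \eqref{eq:dev}.
\end{proof}

Functions $v$ as in the lemma are dense in $H_0^m$ and in $W_0^{m,1}$. Indeed, it suffices to add $t^m(T-t)^m\xi$ to a test function, for a generic small $\xi\in\R^2$. This leads to an exact test for the geodesic law.

\begin{proposition}\label{prop:test}
For given $P$ and $T$, the following are equivalent:
\begin{enumerate}
\item the geodesic law holds on every complete manifold;
\item it holds on the hyperbolic plane;
\item $\mathcal B_T(f):=\int_0^T(\phi f^2-fGf)\,dt\ge0$ for all bounded measurable $f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly 1) implies 2). Assume 2). By Lemma~\ref{lem:hyp} and density, $(\int|v|)^2\le\Lambda Q(v)$ for all $\R^2$-valued $v\in H_0^m$. Taking $v=Ge$ with $|e|\le1$, and using $Q(v)=\int\langle e,v\rangle\le\int|v|$, we get $\int\langle e,Ge\rangle\le\Lambda$. For $e=(\sqrt{1-\epsilon^2f^2},\epsilon f)$, the left side equals $\Lambda-\epsilon^2\mathcal B_T(f)+O(\epsilon^4)$. This proves 3).

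Assume 3). Then $\phi\ge0$, and summing over components gives $\int\langle e,Ge\rangle\le\Lambda$ whenever $|e|\le1$. Given $v$, choose such an $e$ with $\langle e,v\rangle=|v|$. Then $(\int|v|)^2=Q(Ge,v)^2\le\Lambda Q(v)$, and 1) follows from \eqref{eq:dev}.
\end{proof}

\begin{theorem}\label{thm:fail}
The geodesic law fails on the hyperbolic plane, for all sufficiently large $T$, in each of the following cases:
\begin{enumerate}
\item $m\ge3$ and $P(x)=x^m+1$;
\item $m=2$, $a_0>0$ and $-2\sqrt{a_0}<a_1<0$.
\end{enumerate}
For each such $T$, it also fails for all nearby coefficients. Consequently, the geodesic law holds for all positive coefficients, all horizons and all complete manifolds if and only if $m\le2$.
\end{theorem}

\begin{proof}
After rescaling time, $P(0)=1$. Since $P>0$ on $[0,\infty)$, there is a real polynomial $p$ with all roots in the open left half-plane such that $p(s)p(-s)=P(-s^2)$ and $p(0)=1$. We first compute the limit of $\mathcal B_T$ as $T\to\infty$.

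By symmetry, $\phi(t)=1+u(t)+u(T-t)$ with $u\in\ker p(D)$. The boundary conditions say that $(u,\dots,u^{(m-1)})(0)$ equals $(-1,0,\dots,0)$, up to a linear function of $u$ that is exponentially small in $T$. So $\phi$ stays bounded and converges locally uniformly to the solution $\phi_\infty$ of $p(D)\phi_\infty=1$ with zero initial data. The Laplace transform of $\phi_\infty$ is $1/(sp(s))$.

Next, for $f\in L^2(0,\infty)$,
\[
\int_0^TfGf\,dt=\sup_{w\in H_0^m(0,T)}\Big(2\int fw-Q(w)\Big).
\]
As $T\to\infty$, this increases to the supremum over $H_0^m(0,\infty)$. On that space $Q(w)=\|p(D)w\|_{L^2}^2$, and $p(D)$ is a bijection onto $L^2(0,\infty)$. Its inverse $\mathcal K$ is the causal convolution with transfer function $1/p$. The limit is thus $\|\mathcal K^*f\|_{L^2}^2$, and $\mathcal K^*e^{-\sigma t}=e^{-\sigma t}/p(\sigma)$ for $\sigma>0$.

For $f=\sum_ib_i\,p(\sigma_i)e^{-\sigma_it}$ with $\sigma_i>0$, it follows that
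\begin{gather*}
\lim_{T\to\infty}\mathcal B_T(f)=\sum_{i,j}b_ib_j\,\kappa(\sigma_i,\sigma_j),\\
\kappa(x,y):=\frac1{x+y}\left(\frac{p(x)p(y)}{p(x+y)}-1\right).
\end{gather*}
By Proposition~\ref{prop:test}, it remains to make this sum negative.

In case 2), $p(s)=1+\sqrt{2+a_1}\,s+s^2$, and $\kappa(\epsilon,\epsilon)=a_1\epsilon/2+O(\epsilon^2)$ is negative for small $\epsilon>0$.

In case 1), $p$ is the Butterworth polynomial $\prod_{j=1}^m(1+se^{i\theta_j})$, with $\theta_j=\pi(2j-m-1)/(2m)$. For $1\le n\le5$,
\[
\sum_je^{in\theta_j}=\frac{\sin(n\pi/2)}{\sin(n\pi/(2m))}.
\]
Hence $\log p(s)=c_1s+c_3s^3+c_5s^5+O(s^6)$, where
\[
5c_5=\frac1{\sin(5\pi/(2m))}>0.
\]
For $x,y\in\{\epsilon,2\epsilon\}$, this gives
\[
\kappa(x,y)=-3c_3\,xy-5c_5\,xy(x^2+xy+y^2)+O(\epsilon^5).
\]
Taking $(b_1,b_2)=(2,-1)$ and $(\sigma_1,\sigma_2)=(\epsilon,2\epsilon)$, we find
\[
4\kappa(\epsilon,\epsilon)-4\kappa(\epsilon,2\epsilon)+\kappa(2\epsilon,2\epsilon)=-20c_5\epsilon^4+O(\epsilon^5),
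\]
which is negative for small $\epsilon>0$.

For fixed $T$ and $f$, the number $\mathcal B_T(f)$ depends continuously on the coefficients. The last assertion now follows from Lemma~\ref{lem:real} for $m=1$ and Theorem~\ref{thm:main} for $m=2$.
\end{proof}

\begin{remark}
In Euclidean space, projection onto the line through the endpoints shows that the geodesic law holds for every $P$. The failure is thus caused by curvature. Case 2) shows that, for $a_0>0$, the range $a_1\ge0$ of Theorem~\ref{thm:main} cannot be enlarged.
\end{remark}

\section{Rigid Body Actuation}

The attitude model of \cite{CG} is
\begin{equation}\label{eq:body}
\dot R=R\hat\Omega,\quad\J\dot\Omega=\J\Omega\times\Omega+\tau,\quad C\dot\tau+\tau=\mu,
\end{equation}
where $C>0$ is the actuator time constant and the actuator gain has been absorbed into the command $\mu$. Here the lag acts in the body frame. We first study its covariant analogue on a general manifold, and then return to \eqref{eq:body}.

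\subsection{Covariant Actuators}

Let $p$ be a real polynomial of degree $m\ge1$, and define the command of a curve by $\mu=p(\nabla_{\dot q})\dot q$. A first-order actuator corresponds to $p(s)=s(1+Cs)$. Rest-to-rest curves are now those with development in $W_0^{m,1}$.

We use the Hobby--Rice theorem \cite{HR}: given $g_1,\dots,g_m\in L^1(0,T)$, there is a function $\varsigma:[0,T]\to\{\pm1\}$ with at most $m$ sign changes such that $\int\varsigma g_i=0$ for all $i$. The counting of sign changes below is the standard technique of Tchebycheff systems \cite{KS}.

\begin{theorem}\label{thm:pointwise}
If all roots of $p$ are real, then every rest-to-rest curve on a complete manifold can be replaced by a rest-to-rest motion along a minimizing geodesic, with the same endpoints and duration, whose command $\tilde\mu$ satisfies $\|\tilde\mu(t)\|\le\|\mu(t)\|$ almost everywhere. If $p$ has a nonreal root, this fails for some rest-to-rest curve in the hyperbolic plane.
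\end{theorem}

\begin{proof}
We may take $p$ monic. Suppose that its roots are real and that $\mu\not\equiv0$, the case $\mu\equiv0$ being trivial. Choose $\varsigma$ with at most $m$ sign changes so that $\varsigma\|\mu\|$ is orthogonal to $\ker p(-D)$. The solution of $p(D)\varphi=\varsigma\|\mu\|$ with zero initial data then lies in $W_0^{m,1}$.

For a unit vector $e$ and $|c|<1$, put $u=\varphi-c\langle v,e\rangle$. Then
\[
\varsigma\,p(D)u\ge(1-|c|)\|\mu\|.
\]
So $u\not\equiv0$, and $p(D)u$ has at most $m$ sign changes. By Rolle's theorem, a factor $D-\lambda=e^{\lambda t}De^{-\lambda t}$ with $\lambda$ real adds at least one sign change to a nonzero function that vanishes at both ends. Hence $u$ does not change sign. By continuity in $c$, its sign is that of $\varphi$, which we may take to be positive after replacing $\varsigma$ by $-\varsigma$. Letting $|c|\to1$ gives $|v|\le\varphi$.

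Thus $\theta:=d/\int\varphi\le1$. The motion along a minimizing geodesic with speed $\theta\varphi$ has $\|\tilde\mu\|=\theta\|\mu\|$.

Now let $\lambda_1,\dots,\lambda_m$ be the roots of $p$, with $\lambda_1=\sigma+i\omega$ and $\omega>0$. Let $B$ be the convolution of the functions $e^{\lambda_jt}\mathbf 1_{[0,h]}(t)$. It is real, nonzero and compactly supported, and
\[
p(D)B=\sum_{n=0}^mc_n\delta_{nh},\qquad\sum_{n=0}^mc_nz^n=\prod_j(1-e^{\lambda_jh}z).
\]
For $h=2\pi/\omega$ we have $\int e^{-\sigma t}B=0$, so that $\int|B|>|\int B|$. Perturb $h$ so that this inequality persists and distinct roots have distinct values $e^{\lambda_jh}$.

If $\varphi$ is compactly supported and $p(D)\varphi=\sum_{n=0}^mc_n'\delta_{nh}$, the Laplace transform shows that $\sum c_n'z^n$ vanishes at each $e^{-\lambda_jh}$ with the corresponding multiplicity. Any such $\varphi$ is therefore a multiple of $B$.

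Fix a time interval containing the support of $B$ in its interior. By mollifying $(B,0)$ and perturbing, we find rest-to-rest developments $v_k$ as in Lemma~\ref{lem:hyp}, with $v_k\to(B,0)$ in $L^1$ and $|p(D)v_k|\,dt\to\sum|c_n|\delta_{nh}$ weakly. If the replacement were always possible, that lemma would give scalar functions $\varphi_k\in W_0^{m,1}$ with
\[
|p(D)\varphi_k|\le|p(D)v_k|,\qquad\Big|\int\varphi_k\Big|\ge\int|v_k|-\frac1k.
\]
Along a subsequence, the measures $p(D)\varphi_k\,dt$ converge weakly to some $\sum c_n'\delta_{nh}$ with $|c_n'|\le|c_n|$. The functions $\varphi_k$ then converge boundedly to $cB$, with $|c|\le1$. This gives $|\int B|\ge\int|B|$, a contradiction.
\end{proof}

For real poles, then, restricting to geodesics loses nothing for any criterion that is nondecreasing in $\|\mu(t)\|$, such as energy, fuel or peak command. For a first-order actuator, a rate limit can be imposed as well. The scalar profile in the next proof is a version of the familiar S-curve.

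\begin{proposition}\label{prop:limits}
Given $C,\bar\mu,\bar\rho,T>0$, there is an explicit function $\varphi_T\ge0$ with the following property. On any complete connected manifold, a rest-to-rest motion of duration $T$ from $x_0$ to $x_1$ with
\[
\|\nabla_{\dot q}\dot q+C\nabla^2_{\dot q}\dot q\|\le\bar\mu,\qquad\|\nabla_{\dot q}^2\dot q\|\le\bar\rho
\]
exists if and only if $d\le\int_0^T\varphi_T$. In that case, one exists along a minimizing geodesic.
\end{proposition}

\begin{proof}
Let $F(y)=\min\{\bar\rho,(\bar\mu-y)/C\}$. A scalar development $w$ with $w(0)=0$ is feasible exactly when $y=w'$ vanishes at both ends, has integral zero, and satisfies $-F(-y)\le y'\le F(y)$. Let $Y$ solve $Y'=F(Y)$ with $Y(0)=0$. It is increasing on $\R$ and stays below $\bar\mu$. For $s\in[0,T]$, put
\[
y_s(t)=\max\big\{Y(t-T),\,\min\{Y(t),-Y(t-s)\}\big\}.
\]
This function vanishes at both ends and takes values in $(-\bar\mu,\bar\mu)$. It rises, falls and rises again, each time at the maximal rate. Since $y_0\le0\le y_T$, some $y_s$ has integral zero. Its primitive $\varphi_T$ with $\varphi_T(0)=0$ is feasible.

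Let $w$ be any feasible function. By comparison of solutions, $y\le y_s$ on the first arc and $y\ge y_s$ on the last. On the middle arc, $y\ge y_s$ persists once it holds. So $y_s-y$ is first nonnegative and then nonpositive, and it has integral zero. Hence $w\le\varphi_T$.

Applying this to $w=\langle v,e\rangle$ for all unit vectors $e$ gives $|v|\le\varphi_T$ for every feasible curve, and so $d\le\int\varphi_T$. Conversely, $\theta\varphi_T$ is a feasible speed along a geodesic for every $\theta\in[0,1]$.
\end{proof}

\subsection{The Minimum-Command Problem}

Equip $\SO(3)$ with the left-invariant metric $\|\dot R\|^2=\Omega^T\J\Omega$. A motion of \eqref{eq:body} is rest-to-rest if $\Omega$ and $\tau$ vanish at both ends. Since torque is a covector, we measure the command in the dual norm (the simulations in \cite{CG} use the $\J$-norm instead):
\[
\mathcal E[R]=\int_0^T\mu^T\J^{-1}\mu\,dt.
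\]
Let $R_*$ be a clamped minimizer from Theorem~\ref{thm:main} for $\varepsilon_1=0$ and $\varepsilon_2=1/C$. With $\ell=T/2$, its speed is proportional to
\[
\frac{\phi(t)}{C^2}=\frac{t(T-t)}2+C\ell\,\frac{\cosh((t-\ell)/C)-\cosh(\ell/C)}{\sinh(\ell/C)}.
\]
Define
\begin{align*}
E&=\frac{C^2d^2}{\Lambda}=\frac{d^2}{\frac23\ell^3+2C^2\ell-2C\ell^2\coth(\ell/C)},\\
\eta&=\frac{C\,(J_{\max}-J_{\min})}{4\sqrt{\det\J}}\,\sqrt{TE},
\end{align*}
where $J_{\max}$ and $J_{\min}$ are the extreme eigenvalues of $\J$.

\begin{theorem}\label{thm:body}
For every inertia tensor, the infimum of $\mathcal E$ over rest-to-rest motions with given endpoints and duration satisfies
\[
\frac{E}{1+\eta+\eta^2}\le\inf\mathcal E\le\mathcal E[R_*]\le(1+\eta^2)E.
\]
If the inertia is spherical, the minimum is $E$, and the minimizers are exactly the curves $R_*$.
\end{theorem}

\begin{proof}
In this proof, norms and cross products refer to the metric $\J$. The body representation of $\nabla_{\dot R}\dot R$ is $A=\J^{-1}\tau$. Since $A$ vanishes at the ends,
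\[
\mathcal E=\|A\|_{L^2}^2+C^2\|\dot A\|_{L^2}^2.
\]
In an oriented orthonormal principal frame, Milnor's formulas \cite{Milnor} give $\nabla_{e_i}X=n_i\,e_i\times X$ for left-invariant $X$, where $n_i=(\frac12\operatorname{tr}\J-J_i)/\sqrt{\det\J}$. Let $\bar n$ be the mean of the largest and smallest $n_i$, and put
\[
\nabla'_XY=\nabla_XY-\bar n\,X\times Y.
\]
This connection is metric and has the same geodesics and accelerations as $\nabla$. In the body frame,
\[
\nabla'_{\dot R}A=\dot A+\Gamma,\qquad\Gamma=(\mathcal N\Omega)\times A,
\]
where $\mathcal N=\operatorname{diag}(n_i-\bar n)$ has norm $(J_{\max}-J_{\min})/(2\sqrt{\det\J})$. By Theorem~\ref{thm:main} and Remark~\ref{rem:connection},
\begin{equation}\label{eq:proxy}
\|A\|_{L^2}^2+C^2\|\dot A+\Gamma\|_{L^2}^2\ge E,
\end{equation}
with equality exactly for the curves $R_*$. For spherical inertia, $\Gamma=0$, which proves the last assertion.

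In general, the speed vanishes at the ends and changes at rate at most $\|A\|$, so that $\sup\|\Omega\|\le\frac12\sqrt T\,\|A\|_{L^2}$. Hence
\[
\|A\|_{L^2}^2\le E\quad\Longrightarrow\quad C\|\Gamma\|_{L^2}\le\eta\|A\|_{L^2}.
\]
For the lower bound, we may assume that $\mathcal E\le E$. With $x=\|A\|_{L^2}$ and $y=C\|\dot A\|_{L^2}$, inequality \eqref{eq:proxy} then gives
\[
E\le x^2+(y+\eta x)^2\le(1+\eta+\eta^2)\,\mathcal E.
\]
Along $R_*$, both $A$ and $\dot A+\Gamma$ are tangent to the geodesic, so $\Gamma$ is orthogonal to $\dot A+\Gamma$. Therefore $\mathcal E[R_*]=E+C^2\|\Gamma\|_{L^2}^2\le(1+\eta^2)E$.
\end{proof}

For a spherical body, $\nabla'$ is differentiation in the body frame. Theorem~\ref{thm:pointwise} and Proposition~\ref{prop:limits} then apply to \eqref{eq:body} itself, and restricting to rotations about a fixed axis loses nothing in time or fuel either. It matters here that the limits are isotropic: with componentwise limits, such rotations need not be time-optimal even without lag \cite{BW}.

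For the values $\J=\operatorname{diag}(0.082,0.0845,0.1377)$ and $C=0.75$ used in \cite{CG}, a rotation by at most $90^\circ$ has $d^2\le0.1377\,\pi^2/4$. With $T=10$, this gives $\eta<0.087$, so the command energy of $R_*$ is within $11\%$ of the global infimum. The exact minimizer of $\mathcal E$ for a nonspherical body is not determined here, nor are the minimizers of \eqref{eq:quintic} for boundary data far from rest.

\begin{thebibliography}{99}

\bibitem{NHP} L. Noakes, G. Heinzinger, and B. Paden, ``Cubic splines on curved spaces,'' \emph{IMA J. Math. Control Inform.}, vol. 6, pp. 465--473, 1989.

\bibitem{CSC} M. Camarinha, F. Silva Leite, and P. Crouch, ``Splines of class $C^k$ on non-Euclidean spaces,'' \emph{IMA J. Math. Control Inform.}, vol. 12, pp. 399--410, 1995.

\bibitem{SCC} F. Silva Leite, M. Camarinha, and P. Crouch, ``Elastic curves as solutions of Riemannian and sub-Riemannian control problems,'' \emph{Math. Control Signals Systems}, vol. 13, pp. 140--155, 2000.

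\bibitem{CG} M. Camarinha and J. Goodman, ``A generalized Sasaki metric on the second-order tangent bundle,'' arXiv:2606.18905, 2026.

\bibitem{CG2} M. Camarinha and J. R. Goodman, ``Connection towers and Sasaki metrics on higher-order tangent bundles,'' arXiv:2606.25917, 2026.

\bibitem{GGP} R. Giamb\`o, F. Giannoni, and P. Piccione, ``Optimal control on Riemannian manifolds by interpolation,'' \emph{Math. Control Signals Systems}, vol. 16, pp. 278--296, 2004.

\bibitem{Schrader} P. Schrader, ``Existence of variationally defined curves in complete Riemannian manifolds,'' arXiv:1312.5414, 2013.

\bibitem{CH} A. Cabrera and R. L. Hatton, ``Optimal control of robotic systems and biased Riemannian splines,'' arXiv:2311.05593, 2023.

\bibitem{ZKC} M. \v{Z}efran, V. Kumar, and C. B. Croke, ``On the generation of smooth three-dimensional rigid body motions,'' \emph{IEEE Trans. Robot. Autom.}, vol. 14, pp. 576--589, 1998.

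\bibitem{BFL} A. Biess, T. Flash, and D. G. Liebermann, ``Riemannian geometric approach to human arm dynamics, movement optimization, and invariance,'' \emph{Phys. Rev. E}, vol. 83, 031927, 2011.

\bibitem{HNOR} R. Hindov, S. Nitzan, J.-F. Olsen, and E. Rydhe, ``A sharp higher order Sobolev embedding,'' \emph{Mathematika}, vol. 71, 2025.

\bibitem{Sweers} G. Sweers, ``On sign preservation for clotheslines, curtain rods, elastic membranes and thin plates,'' \emph{Jahresber. Dtsch. Math.-Ver.}, vol. 118, pp. 275--320, 2016.

\bibitem{KN} S. Kobayashi and K. Nomizu, \emph{Foundations of Differential Geometry}, vol. I. New York: Interscience, 1963.

\bibitem{KS} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. New York: Interscience, 1966.

\bibitem{Bargmann} V. Bargmann, ``On the number of bound states in a central field of force,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 38, pp. 961--966, 1952.

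\bibitem{HR} C. R. Hobby and J. R. Rice, ``A moment problem in $L_1$ approximation,'' \emph{Proc. Amer. Math. Soc.}, vol. 16, pp. 665--670, 1965.

\bibitem{Milnor} J. Milnor, ``Curvatures of left invariant metrics on Lie groups,'' \emph{Adv. Math.}, vol. 21, pp. 293--329, 1976.

\bibitem{BW} K. D. Bilimoria and B. Wie, ``Time-optimal three-axis reorientation of a rigid spacecraft,'' \emph{J. Guid. Control Dyn.}, vol. 16, pp. 446--452, 1993.

\end{thebibliography}

\end{document}
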